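# Self-Calibrated Detector Fusion for Contamination Detection with Finite-Sample Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A benchmark measures generalization only if the language model under test has not seen it. Zhang et al. (2026) select unseen samples by fusing K training data detectors, and they state that their method, FTD, controls the false discovery rate (FDR). However, their proof needs independent detectors and a sample size tending to infinity, and the statement can fail without either. We propose **SCF** (**S**elf-**C**alibrated **F**usion), which learns an additive statistic and calibrates its positive values against its negative values on the benchmark itself. For independent samples, SCF controls the FDR at every sample size, with any weight-learning rule and any dependence among the detectors. It needs only marginally valid p-values. We also determine the largest fraction of a benchmark that an asymptotically valid procedure can retain, and prove that SCF attains it for every data distribution, at all levels except at most one. With many weak detectors, SCF can have power close to one while FTD and all dependence-robust p-value merging rules have vanishing power.

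## 1 Introduction

Large language models (LLMs) are trained on corpora that often contain the benchmarks later used to assess them. Training data detectors help to separate seen from unseen samples (Shi et al., 2024), but each makes errors. It is therefore natural to combine several detectors and to bound the expected share of contaminated samples among those retained.

FTD (Zhang et al., 2026) does this with a weighted Cauchy combination of p-values, followed by the Benjamini–Hochberg (BH) procedure. Its main theorem claims FDR control when each detector's p-value is uniform on contaminated samples. The proof treats the detectors as independent and replaces the learned weights by their limits. Detectors computed from the same token probabilities are dependent, and we show that neither step can be dropped.

Two remedies are known. Conformal methods require a reference sample with the correct *joint* law of all the scores, which is a stronger hypothesis. Merging rules valid under arbitrary dependence keep the marginal hypothesis, but cannot accumulate weak evidence. This leaves a question: *with marginal validity alone, can learned fusion control the FDR exactly, and how much can it retain?*

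SCF answers this question in three steps. It learns an additive statistic on one half of the benchmark, calibrates it on the other half, and applies BH. The calibration uses one fact. A centered additive statistic has nonpositive mean on contaminated samples, whatever the dependence. Large positive values among those samples must therefore be balanced by negative values, which we can observe.

- We prove finite-sample FDR control under arbitrary detector dependence (Theorem 1).
- We prove an oracle inequality and identify the optimal retained fraction (Theorems 2 and 3). As a consequence, FTD's power rate holds with one strong detector instead of K.
- For weak detectors, we find a signal threshold that is sharp at small levels, and the order of the necessary sample size (Theorem 4).

## 2 Related Works

**Data Contamination.** Hu et al. (2025) control the FDR when identifying training data. Zhang et al. (2026), the starting point of this paper, select clean data by fusing detectors. Liu et al. (2026) apply conformal selection to benchmarks shared by several models.

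**FDR Control.** Conformal p-values (Bates et al., 2023) allow finite-sample FDR control with learned or selected scores (Marandon et al., 2024; Bai and Jin, 2024; Huo et al., 2025). These results require null samples to be exchangeable with reference samples. Matching each detector's marginal law does not imply this.

**Combining p-values.** The Cauchy combination is approximately valid at vanishing levels for pairwise Gaussian scores (Liu and Xie, 2020), but can fail at fixed levels (Ota, 2026). Vovk and Wang (2020) and Vovk et al. (2022) study merging functions valid under arbitrary dependence. The latter paper uses duality to describe admissible merging functions in additive terms, and is the closest precedent for our Lemma 2.

Several ingredients of SCF are borrowed. Cross-fitted weights come from Ignatiadis and Huber (2021). Estimating false selections from the opposite side of a statistic goes back to Storey et al. (2004) and Barber and Candès (2015), and Ren and Barber (2024) express this through e-values. The passage from e-values to FDR control, including the use of auxiliary uniforms, follows Wang and Ramdas (2022), Xu and Ramdas (2023) and Ignatiadis et al. (2024).

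In contrast to those calibrations, ours needs neither a known null law for the fused statistic nor sign symmetry. To our knowledge, its use for detector fusion and its optimality under marginal validity are new.

## 3 Problem Definitions

The index set $[n]$ is the disjoint union of the contaminated samples $\mathcal D_{\rm con}$ and the clean samples $\mathcal D_{\rm clean}$. Sample $i$ has p-values $X_i=(p_i^{(1)},\dots,p_i^{(K)})\in[0,1]^K$, and small values suggest that it is clean. A procedure selects a set $\hat{\mathcal S}$. With $R=|\hat{\mathcal S}|$ and $V=|\hat{\mathcal S}\cap\mathcal D_{\rm con}|$,

$$\mathrm{FDR}=\mathbb E\Big[\frac{V}{R\vee1}\Big],\qquad \mathrm{Power}=\mathbb E\Big[\frac{R-V}{|\mathcal D_{\rm clean}|\vee1}\Big].$$

The target level is $\alpha\in(0,1)$.

**Assumption 1.** Given the contamination labels, $X_1,\dots,X_n$ are independent, and $\mathbb P(p_i^{(k)}\le t)\le t$ for all $i\in\mathcal D_{\rm con}$, $k\in[K]$ and $t\in[0,1]$.

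The dependence among detectors is unrestricted and may differ between samples.

For power statements we use a *mixture model*: Assumption 1 holds and the labeled samples are i.i.d. We write $F=\pi_0F_0+\pi_1F_1$ for the law of $X_i$, where $F_0$ is the contaminated law. For a measure $Q$, we write $Q[f]=\int f\,dQ$.

FTD weights detector $k$ in proportion to its BH rejection count. It then applies BH to the Cauchy tail probabilities of $\sum_kw_k\cot(\pi p_i^{(k)})$. Assumption 1 does not make this valid.

**Proposition 1.** *With exactly uniform contaminated p-values:*

*(a) For independent detectors and a single contaminated sample, FTD has FDR at least $1-(1-\alpha)^K$.*

*(b) For $K=2$, $\alpha\le1/4$, $\pi_0\in(0,1)$ and $\eta>0$, there is a mixture model in which FTD has $\liminf_n\mathrm{FDR}\ge2\pi_0\alpha-\eta$.*

## 4 Methods

We recall BH, describe SCF, and then state its guarantees.

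### 4.1 The BH Procedure

Given $q_1,\dots,q_n\in[0,\infty]$, let $R$ be the largest $j\in\{0,\dots,n\}$ such that at least $j$ of them are at most $\alpha j/n$. BH selects $\{i:q_i\le\alpha R/n\}$, a set of size $R$ (Benjamini and Hochberg, 1995).

### 4.2 SCF

Let $\mathcal G$ be the convex cone of functions

$$g(x)=\sum_{k=1}^K\phi_k(x_k),\qquad \phi_k:[0,1]\to\mathbb R\text{ nonincreasing},\quad\int_0^1\phi_k=0.$$

Put $\|g\|=g(0,\dots,0)-g(1,\dots,1)$ and $N(g)=1+\|g\|$. Note that $|g|\le\|g\|$.

A *rule* is a pair $\theta=(g,a)$ with $g\in\mathcal G$ and a floor $a\in[0,1]$. Define

$$A_\theta=\max(g,a),\qquad D_\theta=(a-g)_+,\qquad \delta_\theta=\min(1,A_\theta).$$

Thus $A_\theta-D_\theta=g$. When $a=0$, the functions $A_\theta$ and $D_\theta$ are the positive and negative parts of $g$.

Split $[n]$ into two fixed folds $I_1,I_2$ of size $m=n/2$. If $n$ is odd, first set one sample aside.

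**Stage 1: Rule Learning.** For each fold $I_\ell$, use only the other fold to choose a rule $\theta_\ell$ and an offset $b_\ell>0$ with $b_\ell\ge\sup D_{\theta_\ell}$. Any measurable learner is allowed. For example, one may keep FTD's weights and its Cauchy transform clipped to $[-M,M]$, with $a=0$ and $b=M$.

Our power results use the following *default learner*. Let

$$L=\log(2Kn),\qquad\varepsilon=8\sqrt{L/m},$$

and let $Q$ be the empirical law of the other fold. Over $g\in\mathcal G$, functions $\delta$ with values in $[0,1]$, and $r\in\mathbb R$, maximize $r$ subject to

$$Q[\delta]-3\varepsilon N(g)\ge r,\qquad Q[(\delta-g)_+]+3\varepsilon N(g)\le\alpha r.\tag{1}$$

This is a linear program with $O(Kn)$ variables (Appendix A). Output the optimal $g$, the smallest $a\in[0,1]$ with $Q[\delta_{(g,a)}]\ge Q[\delta]$, and $b=m\varepsilon N(g)$. If (1) is infeasible, use $g=0$ and $a=0$. The offset is admissible because $m\varepsilon\ge1$ and $D_\theta\le N(g)$.

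**Stage 2: Self-Calibrated Aggregation.** For $i\in I_\ell$, set

$$e_i=\frac{m\,A_{\theta_\ell}(X_i)}{b_\ell+\sum_{j\in I_\ell}D_{\theta_\ell}(X_j)}.\tag{2}$$

**Stage 3: Selection via BH.** Draw independent uniform variables $U_i$ on $(0,1)$. Apply BH at level $\alpha$ to $q_i=U_i/e_i$, with $q_i=\infty$ when $e_i=0$.

### 4.3 Theoretical Guarantee

We begin with two lemmas. The first replaces the uniformity of the aggregated p-values, on which FTD relies.

**Lemma 1 (Self-calibration).** *Under Assumption 1, for any learner, $\mathbb E\sum_{i\in\mathcal D_{\rm con}}e_i\le n$.*

The second explains why additive statistics suffice. The data reveal $F$ but not its contaminated part $\pi_0F_0$. The possible contaminated parts are

$$\mathcal N(F)=\big\{\nu:\ 0\le\nu\le F,\ \ \nu(x_k\le t)\le t\,\nu[1]\text{ for all }k,t\big\}.$$

If a sample at $x$ is selected with probability $\delta(x)$, the largest possible contaminated mass among the selections is $W_F(\delta)=\sup_{\nu\in\mathcal N(F)}\nu[\delta]$.

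**Lemma 2 (Additive certificates).** *For every $F$ and every measurable $\delta$ with values in $[0,1]$, the supremum is attained and*

$$W_F(\delta)=\inf_{g\in\mathcal G}F[(\delta-g)_+].$$

These lemmas lead to the following theorems.

**Theorem 1 (FDR Control of SCF).** *Under Assumption 1, for every $n$, $K$, $\alpha$ and learner, SCF satisfies $\mathrm{FDR}\le\alpha$. The same holds for the version with all $U_i=1$.*

**Remark 1.** Suppose each detector's null law is known only through $n'$ i.i.d. reference scores, independent of the benchmark. For $\eta\le1/2$, add $\sqrt{\log(K/\eta)/(2n')}$ to each empirical p-value and cap it at one. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, Assumption 1 holds given the references with probability at least $1-\eta$. Hence $\mathrm{FDR}\le\alpha+\eta$. This is the calibration-conditional device of Bates et al. (2023). Different detectors may use different references.

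**Theorem 2 (Oracle Inequality).** *In any mixture model, SCF with the default learner satisfies the following with probability at least $1-3/n$. First, $V\le\alpha R+n\varepsilon$. Second,*

$$R/n\ge F[\delta_\theta]-4\varepsilon N(g)$$

*for every rule $\theta=(g,a)$ such that*

$$F[D_\theta]+8\varepsilon N(g)\le\alpha F[\delta_\theta].\tag{3}$$

We next compare SCF with procedures of any form. Call a sequence of procedures *asymptotically valid* if $\limsup_n\mathbb E[V-\alpha R]/n\le0$ in every mixture model. This holds for a procedure that, in each such model, satisfies one of the following:

- It controls the marginal FDR, that is, $\mathbb EV\le\alpha\mathbb ER$.
- Its false discovery proportion is at most $\alpha+o_P(1)$.
- It controls the FDR, and $R/n$ converges in probability to a constant.

Define

$$\rho_\alpha(F)=\sup\{F[\delta]:W_F(\delta)\le\alpha F[\delta]\},\qquad \alpha_0(F)=\inf_{F[\delta]>0}\frac{W_F(\delta)}{F[\delta]}.$$

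**Theorem 3 (Optimality of SCF).** *Fix $K$, any law $F$ on $[0,1]^K$, and $\alpha\ne\alpha_0(F)$. Write $\rho=\rho_\alpha(F)$.*

*(a) Every asymptotically valid procedure, even one designed for this $F$, has $\limsup\mathbb ER/n\le\rho$.*

*(b) SCF with the default learner is asymptotically valid and has $R/n\to\rho$ in $L^1$. In every mixture model with law $F$, it has $\liminf\mathbb E[R-V]/n\ge(1-\alpha)\rho$.*

*(c) If $\rho<1$, every asymptotically valid procedure has $\liminf\mathbb E[R-V]/n\le(1-\alpha)\rho$ in some mixture model with law $F$.*

Thus SCF asymptotically maximizes the number of retained samples. It also maximizes the number of retained clean samples in the worst case over models that the data cannot distinguish. In each individual model, its limiting power is at least $1-\alpha$ times that of any asymptotically valid competitor.

**Corollary 1 (One strong detector suffices).** *Let $\pi_1,c\in(0,1)$ satisfy $(1-\alpha)\pi_0c<\alpha\pi_1$. Suppose that, for one unknown $k$, the p-value $p^{(k)}$ is uniform under $F_0$ and $F_1(x_k\le c)\ge1-\beta$. Then SCF with the default learner has*

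$$\mathrm{Power}\ge1-C\big(\beta+\sqrt{\log(2Kn)/n}\big),$$

*where $C$ depends only on $\alpha,\pi_1,c$.*

Theorem 2 of Zhang et al. (2026) assumes this separation for all $K$ detectors. Our condition on $c$ is the strict form of one that their proof uses implicitly. Proofs are in Appendices A and B.

## 5 The Analysis of SCF

We now examine a setting in which no detector is useful alone. Fix $\pi_1\in(0,1)$, and let $F_0$ be uniform on $[0,1]^K$. Under $F_1$ the coordinates are independent. Those in an unknown set $\mathcal K$ of size $s$ have density $1+\mu$ on $[0,\frac12]$ and $1-\mu$ on $(\frac12,1]$. The others are uniform. For a constant $\gamma>0$, let

$$\mu=\frac{\kappa}{\sqrt s},\qquad\kappa=\gamma\kappa_*,\qquad\kappa_*=\frac{\pi_0}{\sqrt{2\pi}\,\alpha\pi_1}.$$

The detectors are independent in this model, but a procedure that is valid under Assumption 1 cannot assume so.

A *merging function* is a measurable $M$ such that $\mathbb P(M(X)\le t)\le t$ for all $t$ whenever each coordinate of $X$ is a valid p-value. Examples are any single detector, the Bonferroni rule and the corrected means of Vovk and Wang (2020).

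**Theorem 4 (Weak Detectors).** *Fix $\alpha,\gamma,\pi_1$, and let $s,n\to\infty$ with $K\ge s$.*

*(a) Suppose $\gamma>1$, $\alpha$ is below a constant depending on $\gamma$ and $\pi_1$, and $n/(s\log K)\to\infty$. Then SCF with the default learner has $\liminf\mathrm{Power}\ge1-2\alpha$.*

*(b) If $\gamma<1-\alpha$, then $\rho_\alpha(F)=0$ for all large $s$.*

*(c) For every $\gamma$, BH applied to any merging function has $\mathrm{Power}\to0$, even if the function is chosen knowing $\mathcal K$. So does FTD if $n/K\to\infty$.*

*(d) Suppose $K\ge s^3$ and $n\le\frac14e^{-\kappa^2}s\log K$. Then every procedure that controls the FDR under Assumption 1 has $\mathrm{Power}\le\alpha+o(1)$ for some $\mathcal K$.*

We draw three conclusions. ❶ *Weak evidence can be accumulated without assuming independence.* Signals of order $s^{-1/2}$ suffice for SCF, whereas merging followed by BH misses them. ❷ *The threshold $\kappa_*$ is sharp as $\alpha\to0$.* ❸ *The sample size $s\log K$ has the optimal order when $K\ge s^3$.* The proof is in Appendix C.

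## 6 Conclusion

Marginally valid detectors can be fused with learned weights and finite-sample FDR control, whatever their dependence. An additive statistic calibrated by its own negative values achieves this. Outside one critical level, no asymptotically valid procedure retains a larger fraction of the benchmark.

## 7 Limitations

We assume independence across samples and valid marginal p-values. The power results use auxiliary randomization and conservative constants, and we report no experiments. Theorem 3 does not cover every FDR-controlling procedure. In particular, it excludes those that gain expected power by occasionally returning a heavily contaminated set, which an FDR constraint permits (Nie and Wu, 2023).

## A Appendix A

This appendix proves the lemmas. If $\phi$ is nonincreasing with integral zero, then $J_y=\{\phi>y\}$ is an initial interval of $[0,1]$, and

$$\phi(x)=\int_{\phi(1)}^{\phi(0)}\big(\mathbf 1\{x\in J_y\}-|J_y|\big)\,dy.\tag{4}$$

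So every $g\in\mathcal G$ is $\|g\|$ times a mixture of functions $\mathbf 1\{x_k\in J\}-|J|$. Consequently, for a finite measure $\nu$,

$$\nu(x_k\le t)\le t\,\nu[1]\ \text{ for all }k,t\quad\Longleftrightarrow\quad\nu[g]\le0\ \text{ for all }g\in\mathcal G.\tag{5}$$

Representation (4) also makes (1) finite-dimensional. Replace each $J$ by $[0,t]$, where $t$ is the largest training value of that coordinate in $J$, and drop the term if there is none. This does not decrease $g$ at any training point and does not increase $\|g\|$.

It therefore suffices to use nonnegative combinations of at most $Km$ functions $\mathbf 1\{x_k\le t\}-t$ with $t<1$. For these, $\|g\|$ is the sum of the coefficients. With one slack variable per positive part, (1) becomes a linear program with a bounded feasible set. Ties are broken lexicographically.

**Proof of Lemma 1.** Fix a fold $I$, and condition on the labels and on the other fold. Write $A_i=A_\theta(X_i)$ and $D_i=D_\theta(X_i)$. For contaminated $i\in I$, (5) gives $\mathbb EA_i\le\mathbb ED_i$.

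The variable $B_i=b+\sum_{j\in I\setminus\{i\}}D_j$ is independent of $X_i$. Since $0\le D_i\le b$,

$$\sum_{j\in I}D_j\le B_i\le b+\sum_{j\in I}D_j.$$

Hence, with $0/0=0$,

$$\frac{\mathbb Ee_i}{m}\le\mathbb EA_i\cdot\mathbb E\frac1{B_i}\le\mathbb ED_i\cdot\mathbb E\frac1{B_i}=\mathbb E\frac{D_i}{B_i}\le\mathbb E\frac{D_i}{\sum_{j\in I}D_j}.$$

The right-hand sides sum to at most one. Adding the two folds gives the claim. □

**Proof of Lemma 2.** Let $H=\{h\in L^2(F):0\le h\le1\}$, a convex and weakly compact set. Define $\Lambda(h,g)=F[h(\delta-g)]$.

We use the minimax theorem of Fan (1953). It gives $\max_h\inf_g\Lambda=\inf_g\max_h\Lambda$ when $\Lambda$ is concave and upper semicontinuous in $h$ on a compact convex set, and convex in $g$ on a convex set. Here $\Lambda$ is affine in each argument and weakly continuous in $h$.

Since $\mathcal G$ is a cone, (5) shows that $\inf_g\Lambda(h,g)$ equals $F[h\delta]$ if $hF\in\mathcal N(F)$, and $-\infty$ otherwise. On the other side, $\max_h\Lambda(h,g)=F[(\delta-g)_+]$. □

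**Lemma 3.** *Let $Q$ be a probability measure, $g\in\mathcal G$ and $0\le\delta\le1$. Let $a\in[0,1]$ be the smallest value for which $\theta=(g,a)$ has $Q[\delta_\theta]\ge Q[\delta]$. Then $Q[D_\theta]\le Q[(\delta-g)_+]$.*

*Proof.* The map $a\mapsto Q[\delta_{(g,a)}]$ is continuous and equals one at $a=1$, so $a$ exists. If $a=0$, then $D_\theta\le(\delta-g)_+$ pointwise. If $a>0$, then $Q[\delta_\theta]=Q[\delta]$. The claim follows from $D_\theta=\delta_\theta-\min(1,g)$ and $(\delta-g)_+\ge\delta-\min(1,g)$. □

**Lemma 4.** *In a mixture model, let $Q_\ell$ be the empirical law of fold $\ell$. With probability at least $1-2/n$, for both folds and all rules $\theta=(g,a)$,*

$$|(Q_\ell-F)[D_\theta]|\le\varepsilon N(g),\qquad|(Q_\ell-F)[\delta_\theta]|\le\varepsilon N(g).$$

*Proof.* Let $\mathcal H=\{(u-g)_+:u\ge0,\ g\in\mathcal G,\ u+\|g\|\le1\}$. Its members take values in $[0,1]$.

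By (4), each vector $(u-g(X_i))_{i\in I_\ell}$ lies in the convex hull of the vectors $(\mathbf 1\{p_i^{(k)}\notin J\})_i$ and $(-\mathbf 1\{p_i^{(k)}\in J\})_i$. Here $J$ ranges over initial intervals, including the empty one. There are at most $2K(m+1)\le e^L$ such vectors, each of Euclidean norm at most $\sqrt m$.

Symmetrization, contraction and the maximal inequality for finitely many sub-Gaussian variables (Boucheron et al., 2013) give, for either sign,

$$\mathbb E\sup_{h\in\mathcal H}\pm(Q_\ell-F)[h]\le2\sqrt{2L/m}.$$

By the bounded differences inequality, each of the four suprema exceeds its mean by $\sqrt{L/(2m)}$ with probability at most $e^{-L}$. So all four are at most $\varepsilon/2$ with probability at least $1-2/n$.

Finally, $(u-g)_+/N(g)\in\mathcal H$ for $u\in[0,1]$, and $\delta_\theta=1-(1-g)_++(a-g)_+$. □

## B Appendix B

**Proof of Theorem 1.** Condition on the data and labels. The $q_i$ are then independent, with $\mathbb P(q_i\le t)\le e_it$.

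Let $R_i\ge1$ be the BH count after setting $q_i=0$. Sample $i$ is selected exactly when $q_i\le\alpha R_i/n$, and in that case $R=R_i$. Since $R_i$ does not depend on $q_i$,

$$\mathbb E\frac{\mathbf 1\{i\in\hat{\mathcal S}\}}{R\vee1}=\mathbb E\frac{\mathbf 1\{q_i\le\alpha R_i/n\}}{R_i}\le\frac{\alpha e_i}{n}.$$

If all $U_i=1$, selection of $i$ implies $1/R\le\alpha e_i/n$, so the same bound holds. Sum over contaminated $i$ and apply Lemma 1. □

**Proof of Theorem 2.**

*False selections.* Condition on the labels and the other fold. The sum of $g_\ell(X_i)$ over contaminated $i\in I_\ell$ has nonpositive mean. It has at most $m$ independent terms, each with range at most $N(g_\ell)$. By Hoeffding's inequality, it exceeds $b_\ell=m\varepsilon N(g_\ell)$ with probability at most $e^{-2m\varepsilon^2}$.

Outside these two events, the identity $A_\theta=D_\theta+g$ gives $\sum_{i\in\mathcal D_{\rm con}}e_i\le n$. Given such data, the count

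$$V_j=|\{i\in\mathcal D_{\rm con}:q_i\le\alpha j/n\}|$$

has mean at most $\alpha j$. So $V_j\le\alpha j+n\varepsilon$ for all $j\le n$, except with probability $ne^{-2n\varepsilon^2}$. Take $j=R$.

*Selections.* Work on the event of Lemma 4, and suppose that $\theta=(g,a)$ satisfies (3). Since $(\delta_\theta-g)_+=D_\theta$, the triple

$$\big(g,\ \delta_\theta,\ F[\delta_\theta]-4\varepsilon N(g)\big)$$

is feasible in (1) for both folds. Let $r_1,r_2>0$ be the optimal values and put $r=\min(r_1,r_2)$. Then $r\ge F[\delta_\theta]-4\varepsilon N(g)$ for every such $\theta$. It remains to show $R\ge nr$.

By Lemma 3, the learned rule satisfies (1) with $\delta=\delta_{\theta_\ell}$ and value $r_\ell$. Two applications of Lemma 4 transfer these constraints to fold $\ell$:

$$Q_\ell[\delta_{\theta_\ell}]\ge r_\ell+\varepsilon,\qquad Q_\ell[D_{\theta_\ell}]+\varepsilon N(g_\ell)\le\alpha r_\ell.$$

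By (2), $e_i\ge A_{\theta_\ell}(X_i)/(\alpha r_\ell)$ for $i\in I_\ell$. Therefore

$$\mathbb P(q_i\le\alpha r\mid\text{data})=\min(1,\alpha re_i)\ge\frac r{r_\ell}\,\delta_{\theta_\ell}(X_i).$$

One fold has $r_\ell=r$, so these probabilities sum to at least $nr+m\varepsilon$. By Hoeffding's inequality, at least $nr$ of the $q_i$ are at most $\alpha r$, except with probability $e^{-m\varepsilon^2}$. This implies $R\ge nr$.

The total failure probability is at most $2/n+(n+3)e^{-64L}\le3/n$. □

**Proof of Theorem 3.** Call $\delta$ *feasible* if $W_F(\delta)\le\alpha F[\delta]$.

(a) For a given procedure, put

$$\delta_n(x)=\frac1n\sum_i\mathbb P(i\in\hat{\mathcal S}\mid X_i=x).$$

This function depends on the model only through $F$. Each $\nu=hF\in\mathcal N(F)$ defines a mixture model: draw $X_i\sim F$ and label it contaminated with probability $h(X_i)$. In that model, $\mathbb ER/n=F[\delta_n]$ and $\mathbb EV/n=\nu[\delta_n]$.

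Take a subsequence along which $F[\delta_n]$ tends to its upper limit and $\delta_n\to\delta$ weakly in $L^2(F)$. Asymptotic validity gives $\nu[\delta]\le\alpha F[\delta]$ for every $\nu\in\mathcal N(F)$. So $\delta$ is feasible and $F[\delta]\le\rho$.

(b) Theorem 2 gives $\mathbb E[V-\alpha R]/n\le\varepsilon+3/n$, so SCF is asymptotically valid. If $\alpha<\alpha_0(F)$, then $\rho=0$ and (a) finishes the proof.

Otherwise, some $\delta^0$ has $W_F(\delta^0)<\alpha F[\delta^0]$. Let $\delta$ be feasible, and put $\delta'=(1-t)\delta+t\delta^0$ with $t\in(0,1)$. Convexity of $W_F$ gives $W_F(\delta')<\alpha F[\delta']$. Lemmas 2 and 3 then provide a fixed rule $\theta$ with

$$F[\delta_\theta]\ge F[\delta'],\qquad F[D_\theta]<\alpha F[\delta_\theta].$$

This rule satisfies (3) for large $n$. Apply Theorem 2, then let $t\downarrow0$ and $F[\delta]\uparrow\rho$. We obtain $\mathbb E(\rho-R/n)_+\to0$. Together with (a), this gives $R/n\to\rho$ in $L^1$. The bound on $R-V$ follows from asymptotic validity.

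(c) Let $\delta$ be the feasible limit from (a), and let $\nu$ attain $W_F(\delta)$. In the model defined by $\nu$, the quantity $\mathbb E[R-V]/n$ tends along the subsequence to $F[\delta]-W_F(\delta)$.

Put $\delta^t=\delta+t(1-\delta)$. The function

$$t\mapsto F[\delta^t]-W_F(\delta^t)=\inf_{\nu'\in\mathcal N(F)}(F-\nu')[\delta^t]$$

is continuous and nondecreasing on $[0,1]$. Since $\rho<1$, the constant function $1$ is infeasible. So some $t$ has $W_F(\delta^t)=\alpha F[\delta^t]$. Therefore

$$F[\delta]-W_F(\delta)\le(1-\alpha)F[\delta^t]\le(1-\alpha)\rho.\qquad\square$$

To pass from counts to power, note that $R-V\le|\mathcal D_{\rm clean}|\sim\mathrm{Bin}(n,\pi_1)$. This gives

$$\Big|\mathrm{Power}-\frac{\mathbb E[R-V]}{n\pi_1}\Big|\le\mathbb E\Big|1-\frac{|\mathcal D_{\rm clean}|}{n\pi_1}\Big|\le(n\pi_1)^{-1/2}.\tag{6}$$

**Proof of Corollary 1.** By enlarging $C$, we may assume that $\beta+\varepsilon$ is small. Take

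$$g=\frac{\mathbf 1\{x_k\le c\}-c}{1-c},\qquad N=N(g)=1+\frac1{1-c}.$$

Then $y=F[g]\ge\pi_1(1-\beta/(1-c))$. Since $g\le1$, we have $\delta_\theta-D_\theta=g$ for every floor $a$.

As $a$ runs over $[0,1]$, the value $F[\delta_\theta]$ covers $[\pi_0c+\pi_1,1]$. The hypothesis says that $(1-\alpha)(\pi_0c+\pi_1)<\pi_1$. So we can choose $a$ with

$$F[\delta_\theta]=z:=\min\Big\{1,\frac{y-8\varepsilon N}{1-\alpha}\Big\}.$$

Then (3) holds, and $R\ge n(z-4\varepsilon N)$ on the event of Theorem 2. If $z=1$, at most $4\varepsilon Nn$ clean samples are missed. Otherwise,

$$R-V\ge(1-\alpha)R-n\varepsilon\ge n(y-13\varepsilon N).$$

Take expectations and apply (6). □

## C Appendix C

**Proof of Proposition 1.** (a) With $n=1$, detector $k$ rejects exactly when $p^{(k)}\le\alpha$. If any detector rejects, all the weight goes to those that do. The aggregated p-value is then almost surely below $\alpha$.

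(b) We use the standard antithetic coupling. Fix $0<v<v_*=2\alpha\pi_1/(1-2\alpha\pi_0)$, and note that $v_*\le1/2$. For a contaminated sample, draw $U$ uniformly. Set $X=(U,v-U)$ if $U<v$, and $X=(U,U)$ otherwise. Both coordinates are uniform. For a clean sample, let both coordinates equal one uniform draw from $(0,\min(v,\alpha\pi_1)/2)$.

By the Glivenko–Cantelli theorem, both detectors have limiting BH rejection fraction $\pi_1/(1-\alpha\pi_0)$. So the weights tend to $(\frac12,\frac12)$.

The function $\cot(\pi\,\cdot)$ is positive and convex on $(0,\frac12)$. Hence contaminated samples with $U<v$ have statistic at least $2\min(w_1,w_2)\cot(\pi v/2)$. These samples and all clean samples therefore have aggregated p-values at most $v/2+o(1)$.

Since $v/2<\alpha(\pi_0v+\pi_1)$, BH eventually selects all of them. By Fatou's lemma,

$$\liminf\mathrm{FDR}\ge\frac{\pi_0v}{\pi_0v+\pi_1},$$

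which tends to $2\pi_0\alpha$ as $v\uparrow v_*$. □

**Proof of Theorem 4.** Let $\sigma_k=1$ if $x_k\le\frac12$, and $\sigma_k=-1$ otherwise. Put $T=s^{-1/2}\sum_{k\in\mathcal K}\sigma_k$. Then $T\in\mathcal G$ and $\|T\|=2\sqrt s$.

Under $F_1$, the statistic $T$ has mean $\kappa$ and variance at most one. Under $F_0$, the central limit theorem and uniform integrability give $F_0[T_-]\to1/\sqrt{2\pi}$, where $T_-=(-T)_+$.

(a) Fix $\gamma'\in(1,\gamma)$, and take $g=T/(\gamma'\kappa_*)$ with $a=0$. Chebyshev's inequality gives

$$F[\delta_\theta]\ge\pi_1F_1(T\ge\gamma'\kappa_*)\ge\pi_1(1-O(\alpha^2)).$$

Since $T_-\le(T-\kappa)^2/(4\kappa)$, we have $F_1[T_-]\le1/(4\kappa)$. Hence

$$F[D_\theta]\le\alpha\pi_1/\gamma'+O(\alpha^2)+o(1).$$

For small $\alpha$, the difference $\alpha F[\delta_\theta]-F[D_\theta]$ is therefore eventually above a positive constant.

Since $s\le K$, the sample size condition gives $s\log(2Kn)/n\to0$. Thus $\varepsilon N(g)\to0$ and (3) eventually holds. Theorem 2 and (6) yield

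$$\liminf\mathrm{Power}\ge(1-\alpha)(1-O(\alpha^2))\ge1-2\alpha.$$

(b) Choose $\alpha'\in(\alpha,1)$ with $\gamma\alpha'/\alpha<1-\alpha'$, and put

$$\nu=\alpha'F+(1-\alpha')\pi_0\mathbf 1\{T<0\}F_0.$$

Then $\alpha'F\le\nu\le F$, and

$$\nu[T]\to\frac{\pi_0}{\sqrt{2\pi}}\Big(\frac{\gamma\alpha'}{\alpha}-(1-\alpha')\Big)<0.$$

The density of $\nu$ is a symmetric function of $(\sigma_k)_{k\in\mathcal K}$. So the marginals outside $\mathcal K$ are uniform. For $k\in\mathcal K$, the marginal density is constant on each half of $[0,1]$. For large $s$ it is smaller on the left half, because $\nu[\sigma_k]=\nu[T]/\sqrt s<0$.

Thus $\nu\in\mathcal N(F)$, and $W_F(\delta)\ge\alpha'F[\delta]$ for every $\delta$. This gives $\rho_\alpha(F)=0$.

(c) Mix $F_1$ with a point mass at $(1,\dots,1)$, in proportions $1:\mu$. Under this law every coordinate is a valid p-value. Hence $F_1(M\le t)\le(1+\mu)t$, and the same bound holds for $F$. The DKW inequality gives

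$$R/n\le(1+\mu)\alpha R/n+o_P(1),$$

so $R/n\to0$ in probability and the power vanishes.

For FTD, fix weights $w$. Let $C_k$ be independent standard Cauchy variables, and let $\xi_k$ be independent Bernoulli$(\mu)$ variables. Under $F_1$, the $k$th transformed p-value is distributed as $|C_k|$ if $k\in\mathcal K$ and $\xi_k=1$, and as $C_k$ otherwise. The fused statistic thus differs from the standard Cauchy variable $\sum_kw_kC_k$ by at most $2\sum_{k\in\mathcal K}w_k\xi_k|C_k|$.

The probability that some $k\in\mathcal K$ has $\xi_k|C_k|>s$ is at most $\mu$. The terms with $|C_k|\le s$ have total mean at most $2\mu\log(1+s^2)/\pi\to0$. Under $F_0$ the fused statistic is exactly Cauchy. So the distribution function of the aggregated p-value under $F$ is at most $t+o(1)$, uniformly in $t$ and $w$.

The selection regions are half-spaces in the transformed coordinates, a class of VC dimension at most $K+1$. As $n/K\to\infty$, empirical frequencies converge uniformly over this class. So $R/n\le\alpha R/n+o_P(1)$ also holds for data-driven weights, and the power vanishes.

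(d) Form $s$ disjoint blocks of $B=\lfloor K/s\rfloor$ detectors. Draw $\mathcal K$ by choosing one detector uniformly from each block. For two independent draws, the overlap $Y$ has law $\mathrm{Bin}(s,1/B)$.

The $F_0$-inner product of the two corresponding one-sample likelihood ratios is

$$1+\pi_1^2\big((1+\mu^2)^Y-1\big)\le e^{\kappa^2Y/s}\le1+e^{\kappa^2}Y/s,$$

where the last step uses convexity and $Y\le s$. The $\chi^2$ divergence of the averaged data law from $F_0^{\otimes n}$ therefore satisfies

$$1+\chi^2\le\mathbb E\exp(ne^{\kappa^2}Y/s)\le\mathbb E K^{Y/4}\le\exp(sK^{1/4}/B)\le\exp(2K^{-1/12})\to1.$$

So the total variation distance tends to zero. When all samples are contaminated with law $F_0$, FDR control means $\mathbb P(\hat{\mathcal S}\ne\emptyset)\le\alpha$. Hence some $\mathcal K$ has $\mathrm{Power}\le\mathbb P(\hat{\mathcal S}\ne\emptyset)\le\alpha+o(1)$. □
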